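# Easy and difficult objective functions for quantum max cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify instances of Quantum Max Cut by the signs of their weights, as McCormick, Rao and Rinaldi did for Max Cut. In the minimization form the deciding parameter is again the matching number of the negative edges. When the other edges are unrestricted, the classification has no gap. One negative edge makes the problem QMA Complete with polynomially bounded weights, and for qubits it also rules out an approximation scheme unless P = NP. Testing whether the optimum is zero is polynomial if no two negative edges are disjoint, and is coQMA Complete with two negative edges. The same line marks the limit of Aldous' spectral gap theorem for signed weights with a positive semidefinite operator. We give applications to exclusion and interchange processes and to sparsifiers.

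---

Let $G=(V,w)$ be a weighted graph on $n$ nodes, where absent edges have weight zero, and let $\|w\|=\sum_e|w_e|$. Put a copy of $\mathbb C^d$, $d\ge2$, at each node, and let $P_{ij}$ exchange the tensor factors $i$ and $j$. Define
$$T_{ij}=I-P_{ij},\qquad H_w=\sum_{i<j}w_{ij}T_{ij}.$$
For $d=2$ (*qubits*) the standard basis vectors correspond to node sets, and the diagonal entries of $H_w$ are the weights of the cuts. *Quantum Max Cut* asks for the largest eigenvalue of $H_w$. We negate the weights and study *Quantum Min Cut*, which asks for the smallest eigenvalue $\lambda_d(w)$. We write $\lambda$ for $\lambda_2$. In physical terms, positive edges are ferromagnetic bonds and negative edges are antiferromagnetic bonds.

Let $\nu(w)$ be the matching number of the negative edges. McCormick, Rao and Rinaldi [13] proved that Min Cut is polynomial when $\nu=O(\log n)$, and strongly NP Hard when $\nu$ may be a power of $n$. Their algorithm tries every placement of a node cover of the negative edges. It also handles proper cuts, ratios of cuts, and the question whether one weight function dominates another on every cut.

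For the quantum problem, existing classifications go by the type of interaction [7, 12]. Quantum Min Cut is trivial for nonnegative weights. It is QMA Complete for arbitrary signs [7] and for nonpositive weights [16], QMA being the quantum analogue of NP. Those reductions use polynomially many negative edges. Here we ask what happens when there are few.

Symmetric tensors lie in the kernel of $H_w$, so $\lambda_d(w)\le0$. We call $w$ *conservative* if $\lambda_d(w)=0$, and consider two variants of the problem.

- *Dominance* asks whether $w$ is conservative. Writing $w=p-q$ with $p,q\ge0$, this asks whether $H_p\succeq H_q$.
- *Quantum Min Proper Cut* asks, for conservative $w$, for the smallest eigenvalue of $H_w$ on the orthogonal complement of the symmetric tensors. This is the *spectral gap*.

For $w\ge0$ the spectral gap equals that of the graph Laplacian. This is Aldous' conjecture, proved by Caputo, Liggett and Richthammer [5]. Chen [6] settled Dominance when $q$ is a single edge. Sufficient conditions for Dominance are a tool in the study of mixing times [1, 2, 9] and of sparsifiers [3].

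In hardness statements $d$ is either a fixed integer or $n$, and all numbers are fractions written in unary. Given $\theta$ and $\delta>0$, the task is to distinguish a value at most $\theta-\delta$ from a value at least $\theta$. For Dominance, $\theta=0$. Our polynomial algorithms need no such promise, and compute eigenvalues to any required number of bits.

The next section extends the theorems of [5] and [6] to all weights with $\nu\le1$. The main work follows it. We show that a single negative edge can imitate any number of them, and deduce that Quantum Min Cut is hard at $\nu=1$ and that its two variants are hard at $\nu=2$. We then treat approximation, state the resulting classification, and give applications.

## Min cut with no two disjoint negative edges

The operator $H_w$ makes sense in every unitary representation of the symmetric group $S_n$. The irreducible representations occurring in $(\mathbb C^d)^{\otimes n}$ are those whose Young diagram has at most $d$ rows. The permutation representation is the sum of the trivial and the *standard* representations, and there $H_w$ is the Laplacian $L_w$. Let $\gamma(w)$ be the smallest eigenvalue of $L_w$ on the vectors with sum zero.

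We use the *octopus inequality* [5, Theorem 2.3]. For a node $x$ and numbers $c_j\ge0$, $j\ne x$, with sum $C>0$, in every unitary representation
$$\sum_j c_jT_{xj}\ \succeq\ \sum_{j<k}\frac{c_jc_k}{C}\,T_{jk}.\tag{1}$$

**Theorem 1.** *Let $\nu(w)\le1$ and $d\ge2$. Then $w$ is conservative if and only if $L_w\succeq0$, and in that case the spectral gap is $\gamma(w)$.*

*Proof.* The standard representation occurs for every $d\ge2$. So it suffices to assume $\gamma(w)\ge0$ and show that $H_w\succeq\gamma(w)I$ in every nontrivial irreducible representation. We follow the induction of [5]. The new point is that a suitable node to eliminate always exists.

The claim holds by definition in the standard representation. For $n\le3$ the only other case is the sign representation of $S_3$, where $H_w=\operatorname{tr}L_w\ge\gamma(w)$.

Let $n\ge4$. The negative edges form a triangle or lie in a star. In the first case let $x$ be a node outside the triangle. In the second case let $s$ be the center. Since $\sum_jw_{sj}=(L_w)_{ss}\ge0$, some $x\ne s$ has $w_{sx}\ge0$. In both cases no negative edge meets $x$.

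On $V\setminus\{x\}$ define $w'_{jk}=w_{jk}+w_{xj}w_{xk}/\sum_lw_{xl}$, omitting the last term if $x$ is isolated. No weight decreases, so $\nu(w')\le1$. By (1), $H_w\succeq H_{w'}$.

For a vector $f$ on $V\setminus\{x\}$, the value $f^{\mathsf T}L_{w'}f$ is the minimum of $\tilde f^{\mathsf T}L_w\tilde f$ over extensions $\tilde f$ of $f$. For the minimizer,
$$f^{\mathsf T}L_{w'}f\ge\gamma(w)\min_c\|\tilde f-c\mathbf 1\|^2\ge\gamma(w)\min_c\|f-c\mathbf 1\|^2 .$$
Hence $\gamma(w')\ge\gamma(w)$.

An irreducible representation that is neither trivial nor standard has no nonzero vector fixed by the stabilizer of $x$. In it, induction gives $H_w\succeq H_{w'}\succeq\gamma(w')I\succeq\gamma(w)I$. □

## Negative edge min cut

One might expect Quantum Min Cut itself to be easy when $\nu\le1$. We show that it is hard with exactly one negative edge.

The construction uses second order perturbation gadgets, as in [10]. Its two components have appeared in other reductions: a strongly bound pair [16], and the Lieb–Mattis model [14, 7]. We first record the standard estimate.

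**Lemma 2.** *Let $H_0\succeq\Delta(I-\Pi)$, where $\Pi\ne0$ is the projector onto $\ker H_0$, and let $U$ be Hermitian with $\|U\|\le v\le\Delta/4$. Then the smallest eigenvalue of $H_0+U$ is within $4v^3/\Delta^2$ of the smallest eigenvalue of $\Pi U\Pi-\Pi UH_0^{-1}U\Pi$ on $\ker H_0$. Here $H_0^{-1}$ is the pseudoinverse.*

*Proof.* The smallest eigenvalue $z$ of $H_0+U$ lies in $[-v,v]$. Let $D$ be the compression of $H_0+U-z$ to the range of $I-\Pi$. Then $D\succeq\Delta/2$, and the Schur complement $\Pi U\Pi-z-\Pi UD^{-1}U\Pi$ has smallest eigenvalue zero. Finally, $\|D^{-1}-H_0^{-1}\|\le(2/\Delta)(2v)(1/\Delta)$. □

For qubits, let $\sigma_i=(\sigma_i^1,\sigma_i^2,\sigma_i^3)$ be the Pauli matrices at node $i$. Then $\sigma_i\cdot\sigma_i=3$, and $T_{ij}=\fr(1-\sigma_i\cdot\sigma_j)$ with $\fr=1/2$ for $i\ne j$. For a real vector $x$ put $\sigma(x)=\sum_mx_m\sigma_m$.

A *mediator* is a weighted graph $(M,u)$, together with a subspace $X\subseteq\mathbb R^M$ and a number $\chi>0$, having two properties:

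1. The smallest eigenvalue $\lambda(u)$ is simple, with unit eigenvector $\Omega$, and all other eigenvalues are at least $\lambda(u)+2$.
2. For $x,y\in X$,
$$\big\langle\sigma^\alpha(x)\Omega,\ (H_u-\lambda(u))^{-1}\sigma^\beta(y)\Omega\big\rangle=\chi\,\delta_{\alpha\beta}\ x\cdot y .$$

Since $H_u$ commutes with $SU(2)$, the vector $\Omega$ is rotation invariant. Therefore
$$\langle\Omega,\sigma_m\Omega\rangle=0,\qquad\sigma(\mathbf 1)\Omega=0.\tag{2}$$
The second equation lets us add a constant to all edges from an outside node to $M$, and so make them nonnegative. This is the quantum counterpart of the device in [13, Theorem 1].

**Lemma 3.** *Take a mediator and a weighted graph $(V,p)$. For $i\in V$ choose $x_i\in X$ and $\mu_i\ge\|x_i\|_\infty$. Put $\Lambda=\|p\|+2|M|\sum_i\mu_i$, and let $g\ge\max\{1,4\Lambda\}$. Define $w'$ to be $p$ on $V$, to be $g^2u$ on $M$, and*
$$w'_{im}=g(\mu_i+x_{im})\ge0\qquad(i\in V,\ m\in M).$$
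*Let $w_{ij}=p_{ij}+\chi\,x_i\cdot x_j$. Then $|\lambda(w')-\lambda(w)-c|\le8\Lambda^3/g$ for an explicit number $c$.*

*Proof.* Apply Lemma 2 with $H_0=g^2(H_u-\lambda(u))$, $\Delta=2g^2$ and $v=2g\Lambda$, where $U$ consists of all edges not inside $M$. By (2),
$$\Pi U\Pi=H_p+\tfrac12\sum_{i,m}w'_{im},\qquad(I-\Pi)U\Pi=-\frac g2\sum_i\sigma_i\cdot\sigma(x_i)\,\Pi .$$
By property 2,
$$-\Pi UH_0^{-1}U\Pi=-\frac\chi4\sum_{i,j}(x_i\cdot x_j)\,\sigma_i\cdot\sigma_j=\chi\sum_{i<j}(x_i\cdot x_j)\big(T_{ij}-\tfrac12\big)-\frac{3\chi}4\sum_i|x_i|^2 .$$
So the operator in Lemma 2 is $H_w$ plus a constant. Adding $g^2\lambda(u)$ to that constant gives $c$. The error is $4v^3/\Delta^2=8\Lambda^3/g$. □

We need two mediators.

*The pair.* Let $M=\{a,b\}$, $u_{ab}=-1$, and $X=\{(t,-t)\}$. The vector $\Omega$ is the antisymmetric state, with eigenvalue $-2$, and the other eigenvalues are $0$. Also $\langle\sigma^\alpha(x)\Omega,\sigma^\beta(y)\Omega\rangle=2\delta_{\alpha\beta}\,x\cdot y$. Thus $\chi=1$.

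*The double clique.* Let $M=A\cup B$ with $|A|=|B|=N\ge2$. Let $s_m=1$ on $A$ and $s_m=-1$ on $B$, and put $u_{mm'}=s_ms_{m'}$. Let $X$ consist of the vectors supported on $A$ with sum zero.

With $S_A=\frac12\sum_{m\in A}\sigma_m$ and $S_B$ defined likewise,
$$H_u=N+(S_A+S_B)^2-2S_A^2-2S_B^2 .$$
These three squares commute. Their eigenvalues are $j(j+1)$, where $j$ is the spin of $M$, $A$ or $B$. The minimum is attained only when $A$ and $B$ have spin $N/2$ and $M$ has spin $0$. This specifies a single state $\Omega$, and every other eigenvalue is larger by at least $2$.

For $x\in X$, the vector $\sigma^\alpha(x)\Omega$ has spin $1$ on $M$ and spin $N/2$ on $B$. Its spin on $A$ is at least $N/2-1$, because $\sigma(x)$ is a vector operator. Symmetrizing it over $A$ gives zero, because $x$ has sum zero. So its spin on $A$ is exactly $N/2-1$, and it is an eigenvector with eigenvalue $\lambda(u)+2N+2$.

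Since $\Omega$ is rotation invariant and symmetric on $A$, for $m,m'\in A$ we have
$$\langle\Omega,\sigma_m^\alpha\sigma_{m'}^\beta\Omega\rangle=\tfrac13\delta_{\alpha\beta}(1+2\delta_{mm'}).$$
Property 2 follows with $\chi=\frac23\cdot\frac1{2N+2}=\frac1{3(N+1)}$.

The pair produces only weights of rank one. The double clique itself has weights of rank one, but it produces weights of any rank below $N$. Using one after the other is the main idea of the reduction. To cover $d>2$ we need one more fact.

**Lemma 4.** *Let $W$ be a set of $k$ nodes not containing $a$ or $b$, and let $F=\sum_{i\in W}(T_{ia}+T_{ib})$. Consider an irreducible representation of the symmetric group of $W\cup\{a,b\}$. On the subspace where $P_{ab}=-I$, we have $F=kI$ if the diagram has at most two rows, and $F\succeq(k+1)I$ otherwise.*

*Proof.* The operator $Y=P_{ab}+\sum_i(P_{ia}+P_{ib})$ is the sum of the last two Jucys–Murphy elements, whose action is described in [15]. The representation splits into subspaces, one for each pair of boxes that can be removed from the diagram. On such a subspace $Y$ is the sum of the contents (column index minus row index) of the two boxes. If the boxes lie in one row, then $P_{ab}=I$ there.

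So on $P_{ab}=-I$ the boxes end two different rows $r<s$. With row lengths $\kappa_1\ge\kappa_2\ge\cdots$, we get $Y=\kappa_r+\kappa_s-r-s$. This equals $k-1$ for two rows, and is at most $k-2$ for more rows. Finally, $F=2k-1-Y$ on this subspace. □

**Lemma 5.** *Let $w_{ij}=p_{ij}+\xi_i\cdot\xi_j$ with $p\ge0$ and $\xi_i\in\mathbb Q^r$. Let $0<\varepsilon\le1$ and $D=r+\|p\|+\sum_i\|\xi_i\|_\infty+1/\varepsilon$. In polynomial time we can find a number $c$ and a weighted graph $\hat w$ on $n+4r+2$ nodes, with exactly one negative edge $ab$, such that*
$$|\lambda(\hat w)-\lambda(w)-c|\le\varepsilon,\qquad\|\hat w\|\le D^{O(1)} .$$
*If we allow $\|\hat w\|\le(nD)^{O(1)}$ instead, we can also ensure that*

*(a) $\lambda_d(\hat w)=\lambda(\hat w)$ for all $d\ge2$; and*

*(b) $\hat w_{ab}\le-2/\varepsilon$, and $\hat w_{ia}\ge1/\varepsilon$ for all $i\ne a,b$.*

*Proof.* Take the double clique with $N=2r$, so that $\chi=1/(6r+3)$. Apply Lemma 3 to the weights $2\chi p$, with $\mu_i=\|\xi_i\|_\infty$ and with $x_i=(\xi_i,-\xi_i)$ on $A$. For a sufficiently large integer $g\le D^{O(1)}$ we get a graph $w'$ with
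$$|\lambda(w')-2\chi\lambda(w)-c_1|\le\chi\varepsilon .$$

Put $s_i=0$ on $V$, and put $y_i=gs_i(1,-1)$ for each of the $k=n+4r$ nodes of $w'$. Then $2w'_{ij}=p'_{ij}+y_i\cdot y_j$, where $p'\ge0$ is $2w'$ with the edges inside $M$ deleted. Apply Lemma 3 to $p'$ and the pair, with vectors $y_i$, with $\mu_i=g|s_i|$, and with a sufficiently large integer $h\le D^{O(1)}$ in place of $g$. We get a graph $w''$ whose only negative edge is $ab$, and
$$|\lambda(w'')-2\lambda(w')-c_2|\le2\chi\varepsilon .$$
Thus $\hat w=w''/(4\chi)$ proves the first claim.

For the second claim, let $\mu=2\|p'\|+4kg$. In the second step take $\mu_i=g+\mu$ for all $k$ nodes, and take $h\ge2/\varepsilon$ large enough for the same error bound. With $F$ as in Lemma 4,
$$H_{w''}=-h^2T_{ab}+h\mu F+H_q,$$
where $q\ge0$ and $\|q\|=\|p'\|+2hkg\le h\mu/2$.

A qubit state with $P_{ab}=-I$ shows that $\lambda(w'')\le-2h^2+h\mu(k+1)$. Also $\lambda(w'')\le0$. On the other hand, $F$ commutes with $P_{ab}$ and $H_q\succeq0$. So in an irreducible representation with at least three rows, Lemma 4 gives
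$$H_{w''}\succeq\min\{0,\,-2h^2+h\mu(k+1)\}\ge\lambda(w'').$$
This proves (a). Part (b) holds because $w''_{ab}=-h^2$, $w''_{ia}\ge h$ and $4\chi<1$. □

**Theorem 6.** *For every fixed $d\ge2$, and for $d=n$, Quantum Min Cut is QMA Complete on graphs with exactly one negative edge.*

*Proof.* A verifier estimates the energy of a witness by choosing an edge $e$ with probability $|w_e|/\|w\|$ and measuring $P_e$. So the problem is in QMA.

Cubitt and Montanaro [7] proved that for $d=2$ the problem is QMA Hard with polynomially bounded weights of arbitrary sign and inverse polynomial $\delta$. By rounding we may take the weights to be rational.

Every such $w$ has the form required by Lemma 5, with $p=0$ and one coordinate for each edge. For $e=ij$ with $i<j$, set $\xi_{ie}=w_e$ and $\xi_{je}=1$, and set all other entries to zero. Apply Lemma 5, including (a), with $\varepsilon=\min\{1,\delta/4\}$. □

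## Negative matching min cut

By Theorem 1, a single negative edge cannot make Dominance hard. We now show that a second one can, since it lets us move any threshold to zero.

Let $w$ have the single negative edge $ab$, of weight $-J$, and let $w^+$ be its positive part. Given $\theta$, form $w^\theta$ by adding two nodes $a',b'$. Join each of them to $a$ and to $b$ with weight $2J$, and give $a'b'$ the weight $-(2J+\theta/2)$. Put
$$F=T_{aa'}+T_{ab'}+T_{ba'}+T_{bb'}.$$
The operator $H_{w^\theta}$ commutes with $P_{a'b'}$. We call the eigenspaces of $P_{a'b'}$ *even* and *odd*.

**Lemma 7.** *Suppose that $\lambda_d(w)=\lambda(w)$. On the odd space the smallest eigenvalue of $H_{w^\theta}$ is $\lambda(w)-\theta$. On the even space $H_{w^\theta}\succeq H_{w^+}+JF$. In particular,*
$$\lambda_d(w^\theta)=\min\{0,\ \lambda(w)-\theta\}.$$

*Proof.* On the odd space $T_{a'b'}=2$, so $H_{w^\theta}=H_w-\theta+2J(F-2)$. By Lemma 4 the last term is positive semidefinite, and it vanishes on qubit states. This proves the first claim.

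On the even space $T_{a'b'}=0$. Applying (1) at $a'$ and at $b'$ gives $F\succeq T_{ab}$. Hence
$$H_{w^\theta}=H_{w^+}-JT_{ab}+2JF\succeq H_{w^+}+JF .$$
The even space contains the symmetric tensors, so its smallest eigenvalue is zero. □

**Theorem 8.** *For every fixed $d\ge2$, and for $d=n$, on graphs with at most two negative edges Dominance is coQMA Complete and Quantum Min Proper Cut is QMA Hard.*

*Proof.* Lemma 7 turns the instances constructed in Theorem 6 into instances with threshold zero. This proves the first claim.

For the second, start from an arbitrary qubit instance $w$. Apply Lemma 5, including (a) and (b), with $\varepsilon\le\delta/4$ and $1/\varepsilon\ge2\|w\|+2$. Let $\theta=c-2\|w\|-1$. Since $-2\|w\|\le\lambda(w)\le0$,
$$0\le\lambda(\hat w)-\theta\le1/\varepsilon .$$
So $\hat w^\theta$ is conservative.

From $F\succeq T_{ab}$ we get $F\succeq\frac12(T_{ab}+T_{aa'}+T_{ab'})$. By (b), on the even space
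$$H_{\hat w^\theta}\succeq\frac1\varepsilon\sum_{i\ne a}T_{ai}.$$
A spanning star with unit weights has $\gamma=1$. By Theorem 1, the right side is therefore at least $1/\varepsilon$ on the complement of the symmetric tensors. Thus the spectral gap of $\hat w^\theta$ is exactly $\lambda(\hat w)-\theta$, which determines $\lambda(w)$ to within $\varepsilon$. □

## Approximate min cut

The last two theorems concern inverse polynomial precision. For qubits, one negative edge is already hard at constant precision. The reason is that the first bound in Lemma 5 does not depend on $n$.

**Theorem 9.** *There is a constant $\varepsilon_0>0$ such that, for $d=2$ and graphs with exactly one negative edge, it is NP Hard to distinguish $\lambda(w)\le\theta-\varepsilon_0\|w\|$ from $\lambda(w)\ge\theta$.*

*Proof.* Let $\Gamma$ be an unweighted graph with $m$ edges and maximum cut size $\operatorname{mc}(\Gamma)$. For some constant $\varepsilon_1>0$ it is NP Hard, given $k$, to distinguish $\operatorname{mc}(\Gamma)\ge k$ from $\operatorname{mc}(\Gamma)\le k-\varepsilon_1m$ [8]. Put $\beta=2\sqrt3-2\sqrt2$, and fix a rational $0<\eta\le\beta\varepsilon_1/20$. The integers $K,K',R$ below depend only on $\eta$.

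Subdivide each edge $e=uv$, as in De Simone's argument in [13, Lemma 3]. This gives $2m$ constraints $s_u=s_e$ and $s_v=-s_e$ on variables in $\{\pm1\}$. The largest number that can be satisfied is $m+\operatorname{mc}(\Gamma)$.

*Step 1: unit vectors.* We build weights $p\ge0$ and maximize $\Phi_0=\sum_{u<v}p_{uv}\,y_u\cdot y_v$ over unit vectors $y_u\in\mathbb R^3$. There is one node for each variable. There are also twelve *terminals*, indexed by the vectors $\zeta=\pm e_i\pm e_j$ with $i<j$. For now fix $y_\zeta=\zeta/\sqrt2$.

A *hinge* is a new node joined, by edges of a common weight, to one terminal and to one or two variables. At its best position it contributes that weight times the length of the sum of its neighbors' vectors.

Consider a constraint $s_u=-\tau s_e$, where $\tau=\pm1$. For it we add:

- four hinges of weight $K/m$ from $u$ to the terminals $\pm e_1\pm e_2$;
- four hinges of weight $K/m$ from $e$ to the terminals $\pm e_2\pm e_3$;
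- two hinges of weight $1/m$, each joined to both $u$ and $e$, to the terminals $\pm(e_3+\tau e_1)$.

For unit vectors $y,z$ we have $|y+z|+|y-z|\le2\sqrt2$, with equality only if $y\perp z$. So the first group is maximized exactly at $y_u=\pm e_3$, and the second exactly at $y_e=\pm e_1$. At $y_u=s_ue_3$ and $y_e=s_ee_1$, the third group contributes $2\sqrt3/m$ if the constraint holds, and $2\sqrt2/m$ otherwise.

Round each variable to the nearer of its two preferred vectors. For large $K$ this loses at most $\eta/m$ for each constraint. Indeed, if both vectors move little, the third group changes little. Otherwise, by compactness, the first two groups gain a fixed multiple of $K/m$. Hence
$$\max\Phi_0=C_0+\beta\operatorname{mc}(\Gamma)/m$$
up to an error of $2\eta$, for an explicit constant $C_0$. Note that $\|p\|=32K+12$ is constant.

*Step 2: releasing the terminals.* Let $\Psi=\big\|\sum_\zeta\zeta\otimes y_\zeta\big\|^2$. Since $\sum_\zeta\zeta\zeta^{\mathsf T}=8I$, we have $\Psi\le96$. Equality holds exactly when $y_\zeta=O\zeta/\sqrt2$ for a linear map $O$. The conditions $|O(e_i\pm e_j)|^2=2$ then force $O$ to be orthogonal.

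Now let all vectors vary, and maximize $\Phi=\Phi_0+\frac12K'^2\Psi$. We have $|\Phi_0|\le\|p\|$. So by compactness, for large $K'$ the terminals of a maximizer lie within $\eta/\|p\|$ of a configuration $O\zeta/\sqrt2$. Since $\Phi_0$ is orthogonally invariant, $\max\Phi$ is within $\eta$ of $48K'^2$ plus the maximum in Step 1.

*Step 3: qubits.* We use the classical limit of large spins [11]. Replace each node $u$ by a block of $R$ qubits, and each edge $uv$ by $R^2$ edges of weight $p_{uv}/R^2$. Let $\xi_i=K'\zeta/R$ for qubits in the block of terminal $\zeta$, and $\xi_i=0$ for the others. Add $\xi_i\cdot\xi_j$ to the weight of every pair, and call the result $w$.

Put $Y_u=\frac1R\sum_i\sigma_i$, the sum being over the block of $u$. Then $H_w$ is an explicit constant minus $\frac12\Phi(Y)$. We claim that
$$\max\Phi\le\lambda_{\max}(\Phi(Y))\le(1+2/R)^2\max\Phi.\tag{3}$$

Product states give the left inequality. For the right one, fix the spins $j_u\le R/2$ of the blocks, which are conserved. There is then a positive operator valued measure $\Pi_u$ on the unit sphere with
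$$Y_u=\frac{2(j_u+1)}R\int y\,d\Pi_u(y);$$
see [11]. So the part of $\Phi(Y)$ that involves distinct blocks is an average of its values at vectors of length at most $1+2/R$. That part is homogeneous of degree two and affine in each vector. It is therefore at most $(1+2/R)^2$ times its maximum over unit vectors. The remaining terms are positive multiples of $Y_\zeta^2\preceq1+2/R$. This proves (3).

Choose $R$ so that the two bounds in (3) differ by at most $\eta$.

*Step 4: one negative edge.* Apply the first part of Lemma 5 with $r=3$ and $\varepsilon=\eta$. Here $D$ is a constant, so $\|\hat w\|$ is bounded by a constant. Altogether $\lambda(\hat w)$ is within $3\eta$ of a computable number minus $\beta\operatorname{mc}(\Gamma)/(2m)$. The two cases are therefore separated by at least $\beta\varepsilon_1/2-6\eta>0$. □

## The border line

Theorems 1, 6 and 8 together give the classification.

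**Theorem 10.** *Let $d\ge2$ be fixed, or let $d=n$. For the class of all weighted graphs whose negative edges have matching number at most $k$, the complexity is as follows.*

| | $k=0$ | $k=1$ | $k\ge2$ |
|---|---|---|---|
| Quantum Min Cut | trivial | QMA Complete | QMA Complete |
| Dominance | trivial | polynomial | coQMA Complete |
| Quantum Min Proper Cut (conservative weights) | polynomial [5] | polynomial | QMA Hard |

So the parameter found in [13] is also the right one for quantum cuts, but its critical value is a constant. In the two nontrivial easy cases, the algorithm only has to examine the Laplacian.

This test fails as soon as $\nu=2$. Take a cycle of length four with unit weights, and give both diagonals weight $-1$. The Laplacian is positive semidefinite, but the qubit state that is antisymmetric on both diagonals has energy $-2$. Theorem 8 shows that no polynomial test can replace the Laplacian unless P = NP.

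As in [13], the classification puts no restriction on the positive edges. Our hard instances have nodes of large degree and weights of several magnitudes. We do not settle bounded degree or weights $\pm1$, and we have proved Theorem 9 only for qubits.

## Applications

*1. Comparing exclusion and interchange processes.* For $p\ge0$, the operator $-H_p$ generates the symmetric exclusion process when $d=2$. In the regular representation it generates the interchange process, and inequalities there are equivalent to those for $d=n$. The best constant for comparing the Dirichlet forms of two such processes, with $q\ne0$, is
$$\rho_d(p,q)=\max\{\rho:\ H_p\succeq\rho H_q\}.$$
This is the quantum form of the Min Ratio Cut problem of [13].

If the edges of $q$ form a star or a triangle, Theorem 1 applied to $p-\rho q$ shows that $\rho_d(p,q)$ equals the constant for a single particle. For example, let $p$ be connected and let $q$ be a star with center $s$. Let $L_s$ be $L_p$ with row and column $s$ deleted, and let $Q=\operatorname{diag}(q_{sj})$. Then
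$$\sum_jq_{sj}T_{sj}\ \preceq\ \big\|Q^{1/2}L_s^{-1}Q^{1/2}\big\|\ H_p ,$$
and the constant is sharp. For one edge it is the effective resistance, as in [6].

If $q$ consists of two disjoint edges, Theorem 8 shows that computing $\rho_d$ to inverse polynomial precision is QMA Hard. For the exclusion process it is also NP Hard to approximate $\rho_2$ within some constant factor.

To see this, apply Lemma 7 to the instances of Theorem 9. We may assume $-2J\le\theta\le0$, since otherwise the answer is immediate. Write $w^\theta=p-q$, so that $\|H_q\|\le6J$. In one case $\rho_2\ge1$. In the other, some unit vector has $\langle H_p\rangle\le\langle H_q\rangle-\varepsilon_0J$, so $\rho_2\le1-\varepsilon_0/6$.

*2. Checking a sparsifier.* A reweighting $\tilde p$ of $p$ is an *$\varepsilon$-quantum cut sparsifier* [3] if, for qubits,
$$(1-\varepsilon)H_p\preceq H_{\tilde p}\preceq(1+\varepsilon)H_p.$$
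For every fixed rational $0<\varepsilon<1$, checking this to inverse polynomial precision is coQMA Hard.

Given an instance $w$ of Dominance, let $p_e=K|w_e|$ with $K=\max\{1/(2\varepsilon),\,1/(1-\varepsilon)\}$, and let $\tilde p=(1-\varepsilon)p+w$. Then $0\le\tilde p\le(1+\varepsilon)p$, so the upper inequality holds. The lower one holds exactly when $w$ is conservative. Thus hardness persists when all but two edges have their weights changed by a factor within $1\pm\varepsilon$.

*3. A ferromagnet with one impurity bond.* Bravyi and Gosset [4] showed that the ground energy of free fermions with an impurity of constant size can be computed in polynomial time to any fixed additive precision. Theorem 9 shows that the Heisenberg ferromagnet on a general weighted graph has no such algorithm unless P = NP. This holds even when the impurity is a single bond and the absolute values of all the couplings sum to one.
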